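# All or Nothing: Predictively Closed Representations of Bouncing Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Semigroup-JEPA attributes its transfer across gravitational fields mainly to the encoder, and uses a linear feature model to define when a representation is *predictively closed*. We ask which representations are closed when the dynamics contain contact. For any number of elastically bouncing balls, with arbitrary measurable encoders and predictors, the answer is all or nothing. A closed single-frame encoder either ignores a ball's height, or its latent history determines that ball's exact height and vertical velocity, up to relabeling the balls. One training gravity forces this, and the latent trajectory carries the same information at every other positive gravity. An encoder that also sees velocities can escape through conserved energies, but any two gravities restore the dichotomy. For vertical motion we obtain a complete classification: a closed representation keeps a subset of the balls modulo a group of permutations. Finally, small rollout loss gives approximate state recovery, while arbitrarily small one-step loss does not.

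## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) chooses its own prediction targets, so it can lower its loss by discarding information. Semigroup-JEPA (SG-JEPA) [A. Liu et al., 2026] trains a frame encoder and a gravity-conditioned history predictor on falling and bouncing bodies. Its authors call a representation predictively closed if the current latent suffices to predict the next one. Their transfer bound takes the closure error as an input, and they leave a nonlinear theory with contacts open. This suggests a question:

> *Which representations of a bouncing ball are predictively closed? Can an encoder keep part of the physical state and still predict itself perfectly?*

In free flight it can. The height modulo 1 obeys $y_{t+1}=2y_t-y_{t-1}-g\Delta^2$ at frame interval $\Delta$, so it is predicted exactly at every gravity $g$ while hiding the altitude. We show that an elastic floor removes every partial representation of this kind. No assumption is made on the latent dimension or on the regularity of the networks.

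**Related work.** Existing JEPA identifiability theorems treat Gaussian Ornstein–Uhlenbeck worlds [Klindt et al., 2026], controlled linear Gaussian systems [X. Zhang et al., 2026], and noisy mechanisms with enough action-induced variation and an entropy objective [Y. Liu et al., 2026]. They identify the state up to simple transformations, but they use transition noise, a latent of the same dimension as the state, and observations that contain the state. We need none of these, and we recover the state through a nonlinear probe. The last assumption fails for video, because one frame does not show velocity [T. Zhang et al., 2026]. Sobal et al. [2022] describe slow-feature shortcuts, Levy et al. [2026] study closure at the level of feature sets, and Wang et al. [2026] compare one-step and unrolled prediction.

Delay embedding theorems recover the state from a *typical* observable [Takens, 1981; Barański et al., 2020]. A trained encoder is selected by its loss and need not be typical, so we prove a statement about *every* observable. The closest notion is universal observability [McMahon, 1987]. The form of our classification is familiar from the theory of minimal self-joinings [Rudolph, 1979; del Junco and Rudolph, 1987], which concerns weakly mixing systems and does not cover these integrable ones. Ahuja et al. [2022] use several mechanisms to reduce the ambiguity of encoders already assumed invertible. Our proofs use three classical ideas, each proved here in the form needed: Wiener–Wintner averages [1941], uniqueness of orthogonal lattice decompositions [Eichler, 1952], and linear independence of square roots [Besicovitch, 1940].

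## 2 Problem Setting

### 2.1 Environment

There are $n$ non-interacting point balls above an elastic floor, under gravity $g>0$. A ball has vertical state $x=(y,v)$. Its impact speed, phase and frequency are

$$
u_g=\sqrt{v^2+2gy},\qquad \theta_g=-\frac{v}{2u_g},\qquad \omega_g=\frac{g\Delta}{2u_g}.
$$

We identify $\mathbb T=\mathbb R/\mathbb Z$ with $[-\frac12,\frac12)$. One time step fixes $u_g$ and adds $\omega_g$ to $\theta_g\in\mathbb T$. It preserves $dy\,dv=(2u_g^2/g)\,du_g\,d\theta_g$, and

$$
y=\frac{g\Delta^2}{2}\cdot\frac{1/4-\theta_g^2}{\omega_g^2}.\tag{1}
$$

There are also $m\ge0$ horizontal coordinates, each moving between two elastic walls. A three-dimensional box has $m=2n$. After rescaling, these coordinates are $q_i=|\xi_i|$, where $\xi\in\mathbb T^m$ advances by a constant vector $\nu$ at each step.

Fix $0\le h_-<h_+\le\infty$. Let $X_g$ be the set of vertical states whose apex $y+v^2/(2g)$ lies in $(h_-,h_+)$. A scene is

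$$
s=(x_1,\dots,x_n,\xi,\nu)\in\mathcal X_g=X_g^n\times\mathbb T^m\times(0,\infty)^m .
$$

"Almost every" refers to Lebesgue measure in $(x,\xi)$ and a fixed absolutely continuous law for $\nu$. We write $F_g$ for the one-step map, both on scenes and on single balls.

### 2.2 Encoders and training objective

All maps are Borel. The frame of $s$ is $o(s)=(y_1,\dots,y_n,q)$.

A *frame encoder* $e$ maps frames to $\mathbb R^d$, for any $d$. It may include any renderer. Its latent trajectory is $z_t=e(o(F_g^ts))$. It is *closed at $g$* if, for some history length $H$ and some predictor $p$,

$$
z_H=p(z_0,\dots,z_{H-1})\quad\text{for almost every }s\in\mathcal X_g .
$$

This is the interface implemented by SG-JEPA. We call $(z_0,\dots,z_{H-1})$ the *window*.

A *state encoder* is a function of $s$ that is not given $g$. It is *closed at $g$* if $e\circ F_g=p_g\circ e$ almost everywhere on $\mathcal X_g$ for some $p_g$. This is the nonlinear version of the memoryless model used in the theory of SG-JEPA.

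Let $\hat z_1,\hat z_2,\dots$ be predicted recursively from a true context ending at time $0$. The rollout loss is

$$
\mathcal L_K=\sum_{k=1}^K w_k\,\mathbb E\|\hat z_k-z_k\|^2,\qquad w_k=\frac{\gamma^{k-1}}{\sum_{j=1}^K\gamma^{j-1}},\qquad 0<\gamma<1 .
$$

For data with positive density on $\mathcal X_g$, an encoder is closed exactly when some predictor attains $\mathcal L_K=0$.

### 2.3 Probes

We say that $A(s)$ *determines* $B(s)$ if, on a set of full measure, $A(s)=A(s')$ implies $B(s)=B(s')$. Then $B=r\circ A$ almost everywhere for a Borel probe $r$. To see this, use Lusin's theorem to exhaust the set, up to measure zero, by compact sets on which both maps are continuous. Unordered sets of ball states are identified with their lexicographically sorted lists.

A scene with apex heights $\mathbf h=(h_1,\dots,h_n)$ has its frames in the box $B(\mathbf h)=\prod_j(0,h_j)\times[0,\frac12]^m$, up to the boundary. Ball $j$ is *visible* to a frame encoder in that scene unless $e$ agrees almost everywhere on $B(\mathbf h)$ with a function independent of $y_j$. Visibility depends only on $\mathbf h$, and not on $g$.

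## 3 Main results

**Frame encoders.** The first result does not assume closure.

**Theorem 3.1 (Every visible ball is observable).** *For every frame encoder and every $g,\Delta>0$, the trajectory $(z_t)_{t\ge0}$ determines the set $\{x_j: j\text{ is visible}\}$.*

For example, the single bit $\mathbf 1\{y_1>y_2\}$, recorded once per frame, determines the pair of vertical states. This holds even for balls that bounce many times between frames. Closure makes visibility global and makes a finite window sufficient.

**Theorem 3.2 (Closed frame encoders).** *Let a frame encoder $e$ be closed at one gravity $g$. Let $S$ be the set of balls on whose height it depends, modulo null sets, on $(0,h_+)^n\times[0,\frac12]^m$.*

*(a) The visible set is $S$ in every scene, and the window determines $\{x_j:j\in S\}$.*

*(b) Suppose $m=0$, and let $G$ be the group of permutations of $S$ that preserve $e$ almost everywhere. On a set of full measure, two scenes have the same window if and only if $x'_S\in Gx_S$.*

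*(c) At every other gravity $g_\star>0$, parts (a) and (b) hold with the latent trajectory in place of the window.*

Every subset $S$ occurs when $h_-\ge2g\Delta^2$: the encoder $y_S$ is then closed with $H=5$ (Lemma D.1).

**State encoders.** Giving the encoder more information creates a shortcut. The conserved speed $u_g(x_1)$ is closed at $g$. A Borel recoding gives it the law $\mathcal N(0,I_d)$, so it also minimizes the population SIGReg penalty of Balestriero and LeCun [2025]. A second gravity removes all such shortcuts.

**Theorem 3.3 (Closed state encoders).** *Let $h_-=0$, and let a state encoder $e$ be closed at two gravities $0<g_1<g_2$. The following hold on a full-measure subset of $\mathcal X_{g_1}=\mathcal X_{g_1}\cap\mathcal X_{g_2}$.*

*(a) There are sets $S(\nu)$, measurable in $\nu$, such that $e$ does not depend on $x_j$ for $j\notin S(\nu)$, and $e(s)$ determines $\{x_j:j\in S(\nu)\}$.*

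*(b) If $m=0$, there is a group $G$ of permutations of $S$ such that $e(s)=e(s')$ if and only if $x'_S\in Gx_S$. Every pair $(S,G)$ arises from an encoder closed at all gravities.*

There are no exceptional pairs $g_1,g_2$. It matters that gravity enters only the predictor, since an encoder that received $g$ could output $u_g(x_1)$ at all gravities at once.

Both classifications also cover one interacting system. Equal point masses colliding elastically on a vertical line move like non-interacting ones with their labels exchanged. An encoder of such a column is a symmetric encoder in our model, so $S$ is empty or contains every ball. Under either theorem, the representation is therefore constant or determines the whole column.

> **Takeaway.** With an elastic floor, a closed representation cannot keep only part of a ball's vertical state. Frame encoders need one training gravity for this, and state encoders need exactly two.

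## 4 What Does the Rollout Loss Add?

At exactly zero loss, one-step and multi-step training select the same encoders. At small positive loss they differ. In this section $h_+<\infty$, and the data are uniform in $(x,\xi)$. Let $R(s)$ be the sorted list of the $n$ vertical states.

**Theorem 4.1 (Small rollout loss gives state recovery).** *Let $\mathcal E$ be a set of frame encoders that is compact in $L^2$ of the frame distribution. Suppose every ball is visible to each of them in every scene. For every $\eta>0$ there are $K_0$ and $C$ with the following property. For every $e\in\mathcal E$ there is a $C$-Lipschitz probe $r$ such that, for every history length, every predictor and every $K\ge K_0$,*

$$
\|r(\hat z_1,\dots,\hat z_{K_0})-R(s)\|_{L^2}\le\eta+C\sqrt{\mathcal L_K}.
$$

For $n=1$ and $m=0$, the visibility hypothesis holds whenever the latent law has no atoms.

**Proposition 4.2 (Small one-step loss does not).** *Let $n=1$, $m=0$, $H\ge5$, and $(h_-,h_+)=(h/2,h)$ with $h>32gH^2\Delta^2$. There is a uniformly Lipschitz family $\{e_\varepsilon:0\le\varepsilon\le1\}$ satisfying the hypotheses of Theorem 4.1 such that, for each $\varepsilon>0$:*

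- *some predictor has $\mathcal L_1\le(\varepsilon h/4)^2$;*
- *every probe of the $H$ context latents has root-mean-square height error at least $h/28$.*

> **Takeaway.** When the predictor is unrestricted, a long rollout loss certifies that the context contains the physical state. The one-step loss gives no such certificate.

## 5 Conclusion

We have determined what predictive closure forces in a nonlinear model with gravity and contact. Each ball's vertical state is either kept exactly or dropped. For frame encoders, closure at a single gravity fixes this choice at all positive gravities. This gives a precise sense in which an encoder can transfer even when its predictor must be refitted.

**Limitations.** The floor is perfectly elastic, and friction, dissipation and control are not treated. Closure does not decide which balls are kept. The exact probes are only measurable, and Theorem 4.1 gives no rate for $K_0$ or $C$. We do not claim that a trained predictor extrapolates, or that a window of fixed length suffices at a new gravity. Finally, Theorem 3.1 uses the reflection symmetry of $q_i=|\xi_i|$. If a frame showed a spin angle $\xi$ itself, the encoder $\exp(2\pi i\xi+i\log y)$ would confuse $\omega$ with $\omega+1$.

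## A Setup: reading frequencies from a trajectory

In Appendices A–C we replace $e$ by $f=\iota\circ e$, where $\iota:\mathbb R^d\to[0,1]$ is a Borel injection. This changes neither closure nor the information in the latent.

Write $\Theta=(\theta_g(x_1),\dots,\theta_g(x_n),\xi)$ and $\Omega=(\omega_g(x_1),\dots,\omega_g(x_n),\nu)$. The *torus* of a scene is obtained by fixing $\Omega$ and varying $\Theta$. On it, $F_g$ is translation by $\Omega$. We discard the null set where $1$ and the entries of $\Omega$ are rationally dependent, so every remaining translation is ergodic.

Let $c_k$ be the Fourier coefficients of $f$, viewed as a function on this torus, and let $\Sigma=\{k:c_k\ne0\}$. The $j$th coordinate vector is $\mathbf 1_j$.

**Lemma A.1 (Frequencies are observable).** *For almost every $s$ and all $\alpha\in\mathbb T$,*

$$
\lim_{T\to\infty}\frac1T\sum_{t<T}f(F_g^ts)\exp(-2\pi it\alpha)=
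\begin{cases}c_k\exp(2\pi i\,k\cdot\Theta),&\alpha\equiv k\cdot\Omega,\\0,&\text{if there is no such }k.\end{cases}
$$

*Proof.* For a trigonometric polynomial this follows by summing geometric series. Replacing $f$ by a Fourier partial sum $f_N$ changes the average by at most the orbit average of $|f-f_N|$, uniformly in $\alpha$. By Birkhoff's theorem that average converges almost everywhere to $\|f-f_N\|_{L^1}$ on the torus, which tends to zero with $N$. ∎

## B Theory of frame encoders

### B.1 A function of height has no hidden symmetry

Choose the length unit so that $g\Delta^2=2$. For a bounded function $\psi:(0,\infty)\to\mathbb C$ and $\omega\ne0$, Eq. (1) leads to the *profile*

$$
P^\psi_\omega(\theta)=\psi\!\left(\frac{1/4-\theta^2}{\omega^2}\right),\qquad\theta\in\mathbb T .
$$

It is even in $\theta$ and in $\omega$. Equalities of profiles are meant almost everywhere.

**Lemma B.1 (Profile rigidity).** *Fix bounded $\psi,\tilde\psi$, a function $P_0$ on $\mathbb T$, and a nonzero pair $(N,\beta)\in\mathbb Z\times\mathbb T$. Each of the equations*

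$$
\text{(a)}\ \ P^\psi_\omega=P_0,\qquad\qquad\text{(b)}\ \ P^\psi_\omega=P^{\tilde\psi}_{\omega+N}(\cdot+\beta)
$$

*has only countably many solutions $\omega$ for which $P^\psi_\omega$ is nonconstant.*

*Proof.* Pair the profile with a test function supported away from $0$ and $\frac12$, and change variables from phase to height. The result is smooth in $\omega$. As distributions away from these two points,

$$
\partial_\omega P^\psi_\omega=W(\omega,\theta)\,\partial_\theta P^\psi_\omega,\qquad W(\omega,\theta)=\frac{1/4-\theta^2}{\omega\theta}.
$$

This is the chain rule for smooth $\psi$, and it extends by approximation in $L^1_{\rm loc}$. Isolated solutions are countable. At a non-isolated solution we may differentiate the equation in $\omega$.

In case (a) we get $W\partial_\theta P^\psi_\omega=0$. The profile is then constant on both half-circles, and hence constant by evenness.

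In case (b) we get, away from at most four points,

$$
[W(\omega,\theta)-W(\omega+N,\theta+\beta)]\,\partial_\theta P^\psi_\omega=0 .
$$

On each remaining arc, $\theta+\beta$ is represented by $\theta+\tilde\beta$ for a fixed lift $\tilde\beta\in\mathbb R$. The two terms in the bracket are rational in $\theta$, with poles at $0$ and $-\tilde\beta$. They coincide only if $\tilde\beta=0$ and $N=0$, which is excluded. So the bracket has finitely many zeros, and $P^\psi_\omega$ is a step function.

If it is nonconstant, it jumps at some $\theta$, and $P^{\tilde\psi}_{\omega+N}$ jumps at $\theta+\beta$. An even function cannot jump at $0$ or $\frac12$. Hence there are heights $c,\tilde c>0$ at which $\psi$ and $\tilde\psi$ jump between two locally constant values. Each function has only countably many such heights, since they are isolated from one another. For some lift $\tilde\beta$,

$$
\theta^2+c\,\omega^2=\tfrac14=(\theta+\tilde\beta)^2+\tilde c\,(\omega+N)^2 .
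$$

These are two ellipses with different centers, so they meet in at most four points. There are countably many triples $(c,\tilde c,\tilde\beta)$. ∎

### B.2 Proof of Theorem 3.1

Extend $f$ by zero to all heights. For $S\subseteq\{1,\dots,n\}$, let $f_S(y_S,q)$ be the lower limit, as $N\to\infty$, of the averages of $f$ over $y_{S^c}\in(0,1/N)^{S^c}$. If a scene has visible set $S$, then $f=f_S$ almost everywhere on its box. Its coefficients are therefore the coefficients $c^S_k(\omega_S)$ of $f_S$, indexed by $k\in\mathbb Z^S\times\mathbb Z^m$. They do not depend on the invisible balls.

These coefficients are real, and even in each entry of $k$ and of $\omega_S$. For each $j\in S$, some $k\in\Sigma$ has $k_j\ne0$. Let $\Lambda$ be the group generated by $\Sigma$.

We reduce to Lemma B.1 by *slicing*. Fix $j\in S$, an index $\lambda$ with $\lambda_j=0$, and all frequencies other than $\omega_j$. Let $\psi(y_j)$ be the $\lambda$th Fourier coefficient of $f_S$ in the other phases. Then $c^S_{r\mathbf 1_j+\lambda}(\omega_S)$, for $r\in\mathbb Z$, are the Fourier coefficients of $P^\psi_{\omega_j}$.

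**Step 1: for almost every scene, $\mathbf 1_j\in\Lambda$ for all $j\in S$.** Suppose $\mathbf 1_j\notin\Lambda$. Finitely generated abelian groups are residually finite. So there is a rational vector $b$ with $k\cdot b\in\mathbb Z$ on $\Lambda$ and $b_j\notin\mathbb Z$. Then $c_k=\exp(2\pi ik\cdot b)c_k$ for every $k$.

Choose $\lambda$ so that the sliced profile is nonconstant. It satisfies equation (b) of Lemma B.1 with $N=0$, $\beta=b_j$ and $\tilde\psi=\exp(2\pi i\lambda\cdot b)\psi$. This leaves countably many $\omega_j$ for each choice of the other frequencies. There are countably many choices of $(S,j,b,\lambda)$, so Fubini's theorem proves the claim.

**Step 2: equal trajectories give isomorphic lattices.** Let $s,s'$ satisfy Step 1 and Lemma A.1, and have the same trajectory. Primes refer to $s'$. The homomorphism $k\mapsto k\cdot\Omega\in\mathbb T$ is injective, and so is its primed version. Lemma A.1 therefore gives an isomorphism $M:\Lambda\to\Lambda'$ with

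$$
Mk\cdot\Omega'\equiv k\cdot\Omega,\qquad c_k=\chi(k)\,c'_{Mk},\qquad\chi(k)=\exp\big(2\pi i(Mk\cdot\Theta'-k\cdot\Theta)\big).\tag{2}
$$

The coefficients are real, so the character $\chi$ takes values $\pm1$ on $\Sigma$, and hence on $\Lambda$.

**Step 3: the isomorphism cannot mix balls.** For small $\epsilon>0$, the finite set $\{k:|c_k|>\epsilon\}$ generates $\Lambda$. The automorphisms of $\Lambda$ preserving $|c_k|$ permute this set, so they form a finite group. Choose an inner product invariant under this group and transport it to $\Lambda'$ by $M$.

Changing the sign of one entry is then an isometry of $\Lambda$, and by (2) the same is true in $\Lambda'$. It follows that

$$
k_j=\frac{\langle k,\mathbf 1_j\rangle}{\langle\mathbf 1_j,\mathbf 1_j\rangle}\qquad(k\in\Lambda,\ j\in S),\tag{3}
$$

and likewise in $\Lambda'$.

Take $j\in S$ and $l\in S'$, and put $a=M\mathbf 1_j$ and $b=\mathbf 1_l$. By (3), both $\langle a,b\rangle/\langle a,a\rangle$ and $\langle a,b\rangle/\langle b,b\rangle$ are integers. Their product is at most $1$ by Cauchy–Schwarz. Thus either $a\perp b$ or $a=\pm b$.

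**Step 4: each visible ball is matched exactly.** Fix $j\in S$. Choose $k\in\Sigma$ with $k_j\neq0$, and put $\lambda=k-k_j\mathbf 1_j\in\Lambda$. By (2) there are integers $N_l$ such that

$$
\omega'_l=(M^{-1}\mathbf 1_l)\cdot\Omega+N_l\qquad(l\in S'),
$$

$$
c^S_{r\mathbf 1_j+\lambda}(\omega_S)=\chi(\mathbf 1_j)^r\chi(\lambda)\,c^{S'}_{rM\mathbf 1_j+M\lambda}(\omega'_{S'})\qquad(r\in\mathbb Z).\tag{4}
$$

The data $(S,S',\Lambda,\Lambda',M,\chi,(N_l),j,\lambda)$ range over a countable set. Once they are fixed, (4) is a Borel condition on $\Omega$ alone.

Hold all entries of $\Omega$ except $\omega_j$ fixed. The left side of (4) describes a nonconstant profile $P^\psi_{\omega_j}$. By (3), $\omega'_l$ is fixed whenever $M\mathbf 1_j\perp\mathbf 1_l$. Step 3 leaves two cases.

- If $M\mathbf 1_j\perp\mathbf 1_l$ for all $l\in S'$, the right side does not depend on $\omega_j$. This is equation (a) of Lemma B.1.
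- If $M\mathbf 1_j=\sigma\mathbf 1_l$ with $\sigma=\pm1$, then $(M\lambda)_l=0$ by (3). Slicing the right side and using evenness gives equation (b), with $N=\sigma N_l$ and $\beta=\sigma\theta'_l-\theta_j$. Here $\beta\in\{0,\frac12\}$ is fixed by $\chi(\mathbf 1_j)$.

By Lemma B.1 and Fubini's theorem, outside a single null set of $\Omega$ only the second case occurs, and only with $N_l=0$ and $\beta=0$. Then $\omega'_l=\sigma\omega_j$, and positivity of frequencies gives $\sigma=1$. Hence $x'_l=x_j$. Exchanging $s$ and $s'$ shows that the two sets of visible states are equal. ∎

### B.3 Proof of Theorem 3.2

Iterating the predictor shows that the window $Z$ determines the trajectory. By Theorem 3.1, some probe $r(Z)$ returns the set of visible states.

Put $\delta=(2nH)^{-2}$. Call a torus *near* $B(\mathbf h)$ if its apex heights satisfy $h'_i<(1+\delta)h_i$ for all $i$. On such a torus, ball $i$ lies above $h_i$ for a fraction $\sqrt{(1-h_i/h'_i)_+}<\sqrt\delta$ of the phases. By a union bound, at least half of the torus has all $H$ frames in $B(\mathbf h)$.

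(a) Suppose $f$ is independent of $y_j$ on one box $B(\mathbf h)$. For scenes whose $H$ frames lie in this box, the finite set $r(Z)$ is almost everywhere a function of the variables other than $x_j$. By Fubini's theorem it almost never contains $x_j$. So ball $j$ is invisible on almost every nearby torus.

Taking an increasing union of their boxes shows that $f$ is independent of $y_j$ on the box with sides $\min\{(1+\delta)h_i,h_+\}$. Since $\delta$ is fixed, iteration gives $j\notin S$. Thus the visible set is always $S$.

(b) Let $\pi$ permute $S$, and suppose $f\circ\pi=f$ on one box. On half of almost every nearby torus, $s$ and $\pi s$ have the same window and hence the same trajectory. By ergodicity, $f\circ\pi=f$ almost everywhere on that torus. The same iteration gives $\pi\in G$.

Consequently, for $\pi\notin G$, the functions $f\circ\pi$ and $f$ differ on a positive-measure part of every torus. By ergodicity the trajectories of $s$ and $\pi s$ differ almost surely. Choose a $G$-invariant version of $f$ depending only on $y_S$, which changes the trajectories only on a null set of scenes. Equal windows imply $x'_S=\pi x_S$ by (a), and we have just shown that $\pi\in G$. The converse is immediate.

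(c) We proved that on every box the visible set is $S$ and the permutation group preserving $f$ is $G$. These statements do not involve gravity. Apply Theorem 3.1 and the last paragraph of (b) at $g_\star$. ∎

## C Theory of state encoders

Subscripts $i=1,2$ refer to $g_i$, and $\kappa=g_2/g_1>1$. For one ball,

$$
u_2^2=\kappa u_1^2+(1-\kappa)v^2.\tag{5}
$$

Let $\mathcal X^*\subset\mathcal X_1$ be a full-measure set with $F_1\mathcal X^*\subset\mathcal X^*$, on which:

- $f(F_i^ts)=p_i^t(f(s))$ for all $t\ge0$ and $i=1,2$;
- rational independence and Lemma A.1 hold at both gravities;
- the $2n$ vertical coordinates are algebraically independent over $\mathbb Q(g_1,g_2,\Delta,\nu)$.

The last property holds almost everywhere because a nonzero polynomial has a null zero set.

Put $V_i(s)=\operatorname{span}_{\mathbb Q}\Sigma_i(s)$ and $\mathcal F_i(s)=\mathbb Q+V_i(s)\cdot\Omega_i(s)$. By closure and Lemma A.1, on $\mathcal X^*$,

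$$
f(s)=f(s')\ \Longrightarrow\ \mathcal F_i(s)=\mathcal F_i(s')\quad(i=1,2).\tag{6}
$$

### C.1 Two gravities separate the balls

**Lemma C.1 (No common conserved quantity).** *Suppose a function on $X_1^n$ agrees almost everywhere with a function of $(u_1(x_j))_j$ and also with a function of $(u_2(x_j))_j$. Then it is constant almost everywhere.*

*Proof.* The map $(u_1,u_2)$ sends each half $\{\pm v>0\}$ of $X_1$ diffeomorphically onto the convex open set

$$
U=\{(a,b):0<a<\sqrt{2g_1h_+},\ a<b<\sqrt\kappa\,a\}.
$$

By Fubini's theorem the function is almost everywhere constant on each product box in $U^n$. This set is connected. ∎

**Lemma C.2 (Splitting).** *There are sets $S(\nu)$, measurable in $\nu$, such that for almost every $s\in\mathcal X_1$ and both $i$: if $j\in S(\nu)$ then $\mathbf 1_j\in V_i(s)$, and for any other ball $j$, every $k\in V_i(s)$ has $k_j=0$.*

*Proof.* Let $A_i(s)$ be the set of balls $j$ with $\mathbf 1_j\in V_i(s)$. Let $B_i(s)\supseteq A_i(s)$ be the set of balls $j$ with $k_j\ne0$ for some $k\in V_i(s)$. We show that $B_1\subseteq A_2$ almost everywhere.

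For a rational vector $\zeta$, let $s^\tau$ be obtained by adding $\tau\zeta$ to $\Theta_2$. If $\zeta\perp V_2(s)$, this translation fixes every Fourier mode of $f$ on the $g_2$-torus. By Fubini's theorem, for almost every $s$, all such $\zeta$ and almost every small $\tau$, we have $s^\tau\in\mathcal X^*$ and $f(s^\tau)=f(s)$.

Let $k\in V_1(s)$. By (6),

$$
k\cdot\Omega_1(s)=r+k'\cdot\Omega_1(s^\tau)
$$

for some rational $r,k'$ depending on $\tau$. One choice works on a positive-measure set of $\tau$, and then by analyticity for all small $\tau$. Rational independence at $\tau=0$ gives $k'=k$. Differentiation gives

$$
\sum_{j\le n}k_j\zeta_jD(x_j)=0,
$$

where $D=\partial\omega_1/\partial\theta_2$ at fixed $u_2$.

Eq. (5) gives $u_1^2=u_2^2[\kappa^{-1}+4(1-\kappa^{-1})\theta_2^2]$. So $D$ is analytic on $X_1$ and vanishes exactly at $\theta_2=0$. Its level sets are therefore null, and $D(x_1),\dots,D(x_n)$ are rationally independent almost everywhere. Hence $k_j\zeta_j=0$ for each ball $j$.

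If $j\in B_1$, every rational $\zeta\perp V_2$ thus has $\zeta_j=0$, which means $j\in A_2$. The same argument with the gravities exchanged gives $B_2\subseteq A_1$, so all four sets coincide. For fixed $\nu$, their common value is a function of $(u_1(x_j))_j$ and also of $(u_2(x_j))_j$. Lemma C.1 finishes the proof. ∎

### C.2 Frequencies along an orbit identify the ball

We use the following fact. *Nonzero reals whose squares lie in a field $\mathbb K\subset\mathbb R$, and whose pairwise ratios do not lie in $\mathbb K$, are linearly independent over $\mathbb K$.* To prove it, divide a linear relation by one of the numbers and take the trace down to $\mathbb K$. Every other ratio has trace zero, so the remaining coefficient vanishes.

**Lemma C.3 (Arithmetic rigidity).** *Let $s,s'\in\mathcal X^*$, let $x'$ be a ball of $s'$, and let $S$ be a set of balls. Suppose that for $i=1,2$ and all $t\ge0$,*

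$$
\omega_i(F_1^tx')\in\operatorname{span}_{\mathbb Q}\{1,\ \nu_1,\dots,\nu_m,\ \omega_i(F_1^tx_j):j\in S\},
$$

*where $\nu$ belongs to $s$. Then $x'=x_j$ for some $j\in S$.*

*Proof.* Put $a_j=u_1(x_j)$. Each bounce at gravity $g_1$ adds $2a_j$ to the velocity. So the velocity of $F_1^tx_j$ is $v_j+d_{j,t}$, where

$$
d_{j,t}\in-tg_1\Delta+2a_j\mathbb Z .
$$

The $d_{j,t}$ are distinct for distinct $t$, because $g_1\Delta/a_j$ is irrational. By (5), $b_{j,t}=u_2(F_1^tx_j)$ satisfies

$$
b_{j,t}^2=\kappa a_j^2+(1-\kappa)(v_j+d_{j,t})^2 .
$$

Define $a',v',d'_t,b'_t$ in the same way for $x'$, and set

$$
\mathbb K_0=\mathbb Q(g_1,g_2,\Delta,\nu,(a_j)_{j\in S}),\qquad\mathbb K=\mathbb K_0((v_j)_{j\in S}),\qquad\mathbb L=\mathbb K(v').
$$

The $v_j$ are algebraically independent over $\mathbb K_0$. The hypothesis at $t=0$ shows that $a'\in\mathbb K_0$ and that $b'_0$ is algebraic over $\mathbb K$. By (5), $\mathbb L/\mathbb K$ is finite, and $(b'_t)^2\in\mathbb L$ for all $t$.

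**Step 1: independent square roots.** Fix a nonempty $J\subseteq S$ and let $\Pi_t=\prod_{j\in J}b_{j,t}$. As a polynomial in $v_j$, $b_{j,t}^2$ has two simple roots with midpoint $-d_{j,t}$. For $t\ne t'$, the rational function $(\Pi_t/\Pi_{t'})^2$ therefore has a simple zero, so $\Pi_t/\Pi_{t'}\notin\mathbb K$.

The $\Pi_t$ are thus linearly independent over $\mathbb K$, and only finitely many lie in $\mathbb L$. Applying this to all $J$ shows that, for large $t$, the numbers $1$ and $1/b_{j,t}$ $(j\in S)$ have pairwise ratios outside $\mathbb L$.

The same argument for $x'$, over $\mathbb Q(g_1,g_2,\Delta,a',v')$, shows that the numbers $\omega_2(F_1^tx')$ are rationally independent. Only finitely many of them lie in $\operatorname{span}_{\mathbb Q}\{1,\nu_1,\dots,\nu_m\}$.

**Step 2: only one ball contributes.** For large $t$, the hypothesis now reads

$$
\frac1{b'_t}=r_0+\sum_{j\in S}\frac{r_j}{b_{j,t}},
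$$

with $r_0\in\mathbb K_0$ and rational $r_j$ that are not all zero. By the independence fact over $\mathbb L$, $1/b'_t$ is an $\mathbb L$-multiple of one of the numbers $1,1/b_{j,t}$, and all the other coefficients vanish. So there is one $j$ such that, for infinitely many $t$, we have $b'_t=\rho_tb_{j,t}$ with $\rho_t\in\mathbb Q\setminus\{0\}$. Dropping the index $j$,

$$
\kappa a'^2+(1-\kappa)(v'+d'_t)^2=\rho_t^2\left[\kappa a^2+(1-\kappa)(v+d_t)^2\right].\tag{7}
$$

**Step 3: the scale is one.** Take two such times $t\ne t'$ and subtract their equations. Since $d'_t\ne d'_{t'}$, this expresses $v'$ as a polynomial in $v$ over $\mathbb K_0$. Since $v$ is transcendental over $\mathbb K_0$, Eq. (7) becomes a polynomial identity.

Comparing coefficients shows that the polynomial is linear, with rational slope $\rho=\pm\rho_t$, and that

$$
a'=|\rho|a,\qquad v'+d'_t=\rho(v+d_t).
$$

The second relation also holds at $t'$. Subtracting gives $(\rho-1)(t-t')g_1\Delta\in\mathbb Qa$, so $\rho=1$. Thus $F_1^tx'$ and $F_1^tx_j$ have the same impact speed and the same velocity. Since $F_1$ is injective, $x'=x_j$. ∎

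### C.3 Proof of Theorem 3.3

(a) Let $j\notin S(\nu)$. By Lemma C.2, $f$ is independent of the $j$th phase at both gravities. With the other variables fixed, it is a function of $u_1(x_j)$ and also of $u_2(x_j)$. By Lemma C.1 it is independent of $x_j$.

Shrink $\mathcal X^*$, keeping it forward invariant, so that Lemma C.2 holds everywhere on it. Suppose $f(s)=f(s')$. Closure gives $f(F_1^ts)=f(F_1^ts')$ for all $t$. For $l\in S(\nu')$, Lemma C.2 and (6) give

$$
\omega_i(F_1^tx'_l)\in\mathcal F_i(F_1^ts')=\mathcal F_i(F_1^ts).
$$

By Lemma C.2 again, the hypothesis of Lemma C.3 holds with $S=S(\nu)$. So $x'_l\in\{x_j:j\in S(\nu)\}$. Symmetry gives equality of the two sets.

(b) For a permutation $\pi$ of $S$, consider the set $\{s:f(\pi s)=f(s)\}$. Since $\pi$ commutes with $F_i$, closure makes its intersection with $\mathcal X_i$ forward invariant under $F_i$, modulo null sets. By ergodicity on each torus, its indicator there is a function of $(u_i(x_j))_j$.

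By Lemma C.1 the set is null or of full measure in $\mathcal X_1$. The permutations with full measure form a group $G$, and (a) gives the stated equivalence.

Conversely, the encoder that returns the lexicographically least element of $Gx_S$ is closed at every gravity, because $G$ commutes with every $F_g$. ∎

## D Rollout loss versus one-step loss

### D.1 Proof of Theorem 4.1

Fix $e\in\mathcal E$. By Theorem 3.1 and invertibility of $F_g$, the bounded vector $R(s)$ is a measurable function of $(z_k)_{k\ge1}$. By martingale convergence and the density of Lipschitz functions in $L^2$, there are $K_e$ and a Lipschitz $r_e$ with

$$
\|r_e(z_1,\dots,z_{K_e})-R\|_{L^2}<\eta/2 .
$$

The data are stationary. Replacing $e$ by $e'$ therefore changes this error by at most $\operatorname{Lip}(r_e)\sqrt{K_e}\,\|e-e'\|_{L^2}$. So $r_e$ has error below $\eta$ on a neighborhood of $e$.

Take a finite subcover of $\mathcal E$. Let $K_0$ be the largest of its horizons and $C_0$ the largest of its Lipschitz constants. Since $w_k\ge(1-\gamma)\gamma^{k-1}$,

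$$
\sum_{k\le K_0}\mathbb E\|\hat z_k-z_k\|^2\le\frac{\mathcal L_K}{(1-\gamma)\gamma^{K_0-1}} .
$$

The triangle inequality gives the theorem with $C=C_0[(1-\gamma)\gamma^{K_0-1}]^{-1/2}$. ∎

### D.2 A one-step shortcut

**Lemma D.1 (Five heights suffice).** *Among balls with apex above $2g\Delta^2$, five consecutive heights determine the state.*

*Proof.* The bounce period exceeds $4\Delta$. So either the first three or the last three frames have no bounce strictly between their endpoints. Such a triple is recognized by its second difference, which equals $-g\Delta^2$ without a bounce and is larger with one. Its middle height and central difference give the state. ∎

*Proof of Proposition 4.2.* Take

$$
e_\varepsilon(y)=\big(\exp(16\pi iy/h),\ \varepsilon\min\{y,h/4\}\big)\in\mathbb R^3 .
$$

This family is compact and uniformly Lipschitz, and no member is constant on an interval. Speeds are below $\sqrt{2gh}$, so the ball moves less than $h/4$ in time $H\Delta$.

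Let $\varepsilon>0$. If all context frames lie below $h/4$, the last coordinate reveals their heights, and Lemma D.1 gives an exact prediction. Otherwise the ball is in free flight throughout the context and the next step. The relation $y_{t+1}=2y_t-y_{t-1}-g\Delta^2$ then predicts the complex coordinate exactly. Predicting $0$ for the last coordinate gives $\mathcal L_1\le(\varepsilon h/4)^2$.

Now let $A$ be the set of states with $y>h/2$ and apex below $7h/8$. Its probability is

$$
\frac{(3/8)^{3/2}}{1-2^{-3/2}}>\frac13 .
$$

For $(y,v)\in A$, the state $(y+h/8,v)$ also lies in $X_g$. Both contexts stay above $h/4$, so they have identical latents. The two squared height errors of any probe therefore sum to at least $\frac12(h/8)^2$.

The shift preserves Lebesgue measure. Integrating over $A$ shows that twice the mean squared error is at least $\frac16(h/8)^2$. The root-mean-square error is thus at least $h/(16\sqrt3)>h/28$. ∎
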